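\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Optimality Proof for Index Assignment with Translated Scalar Lattices and an Averaging Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Zhang, Klejsa and Kleijn on scalar $K$-description coding. The theorem concerns their arrangement of translated lattice quantizers and a decoder that averages the received descriptions. It states that their index assignment minimizes the squared error per central point for every number $\kappa$ of received descriptions, $1\le\kappa<K$. Our proof has two steps. When $K$-tuples are read as sets, the assignment becomes a plain translation, which removes the lattice coordinates and the induction of the original proof. Optimality then follows by summing one inequality. The proof applies to every injective competitor, including the infinite rearrangements that the original exchange argument does not cover.
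\end{abstract}

\begin{IEEEkeywords}
Index assignment, multiple description coding, translated lattices.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{receiver} of live audio or video often cannot wait for a lost packet to be sent again. Multiple-description coding therefore represents each source sample by $K$ descriptions, and the receiver decodes whichever of them arrive. In quantizer-based schemes, the descriptions come from an index assignment, which labels each point of a fine central quantizer with one point from each of $K$ coarse side quantizers.

Index assignments of this kind go back to Vaishampayan \cite{V93}. For lattice codebooks, their design has been treated as a linear assignment problem \cite{VSS01,OJH06} and as a transportation problem \cite{LZ09}. Huang and Wu \cite{HW06} split the cost of a label into a term for its centroid and a term for its spread. They labeled the central points near each centroid with the $K$-tuples of least spread, and argued that this rule is asymptotically optimal for general $K$.

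Zhang, Klejsa and Kleijn \cite{ZKK11,ZKK12} applied the rule to $K$ translated scalar lattices. Their main result \cite[Theorem 3.3]{ZKK11} is that, for these quantizers, squared error and an averaging decoder, the rule is exactly optimal at every redundancy. Their proof describes the $K$-tuples by points of a translated $A_{K-1}$ lattice. It then shows by induction that a change of coordinates makes all centroids equivalent, and it ends with an exchange argument.

This paper gives a simpler proof of that theorem. The side quantizers are disjoint, so a $K$-tuple can be read as a set. A translate of such a set by one step is again a label, and so the equivalence of the centroids needs no calculation. We then measure how much each label saves relative to a fixed threshold, and add up the savings over a block of cells. The sum shows that no injective assignment can gain more than a constant, however long the block is.

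The assignment and the theorem are due to \cite{ZKK11}, and the cost decomposition is that of \cite{HW06}. The cyclic role of the side quantizers is already noted in \cite{ZKK11}, where the translation rule is written out for $K=2$. Comparison with a threshold is an elementary case of weak duality for the assignment problem \cite{K55}, and neglecting the boundary of a long block is a standard device. Our contribution is the proof that results from combining these ideas. It does not rely on any cited result.

\section{Preliminaries}

Let $\mathcal A_c$ be the central quantizer and $\mathcal A_0,\ldots,\mathcal A_{K-1}$ the side quantizers, where $K\ge2$. A \emph{label} is a $K$-tuple $t=(\lambda_0,\ldots,\lambda_{K-1})$ with $\lambda_i\in\mathcal A_i$. An \emph{index assignment} is an injective map $\alpha$ from $\mathcal A_c$ to the labels. Injectivity lets the receiver recover the central point when all descriptions arrive.

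Fix a number $\kappa$ of received descriptions, $1\le\kappa<K$. The decoder outputs their average. The cost of giving the label $t$ to a central point $c$ is
\begin{equation}
B(c,t)=\binom{K}{\kappa}^{-1}\sum_{l}\Big(c-\frac1\kappa\sum_{i\in l}\lambda_i\Big)^2,
\label{eq:cost}
\end{equation}
where $l$ runs over the $\kappa$-element subsets of $\{0,\ldots,K-1\}$. This is the cost of \cite{ZKK11}, divided by the constant $\binom K\kappa$.

\section{Index Assignment}

We begin with the quantizers and the criterion of optimality. Next we construct the assignment and prove that it is optimal. We end with two properties that follow from the same argument.

\subsection{Setup of the Quantizers and the Criterion}

The quantizers of \cite{ZKK11} depend on an integer $M\ge1$ and a scale $\zeta>0$. Scaling multiplies every cost by $\zeta^2$, so we take $\zeta=1$. The side quantizers are then
\begin{equation}
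\mathcal A_i=\Big\{Kx_i+i-\frac{K-1}{2}:\ x_i\in\mathbb Z\Big\},\qquad i=0,\ldots,K-1.
\label{eq:side}
\end{equation}
The central quantizer $\mathcal A_c$ is the disjoint union of the \emph{reference cells}
\begin{equation}
V_r(z)=\Big\{z+\frac{2k-M+1}{2M}:\ k=0,\ldots,M-1\Big\},\qquad z\in\mathbb Z.
\label{eq:central}
\end{equation}
Each point of $V_r(z)$ is at distance less than $1/2$ from $z$.

The centroid of a label and its sum of squared distances (SSD) are
\[
\mu(t)=\frac1K\sum_{i}\lambda_i,\qquad J(t)=\sum_i\big(\lambda_i-\mu(t)\big)^2 .
\]
By (\ref{eq:side}), the centroid $\mu(t)=\sum_i x_i$ is an integer. These two quantities determine the cost.

\begin{proposition}[Huang and Wu \cite{HW06}]
\label{prop:split}
For every point $c$ and every label $t$,
\begin{equation}
B(c,t)=\big(c-\mu(t)\big)^2+wJ(t),\qquad w=\frac{K-\kappa}{K\kappa(K-1)}>0.
\label{eq:split}
\end{equation}
\end{proposition}

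The theorem of \cite{ZKK11} is stated directly for the right side of (\ref{eq:split}). For completeness, the identity is verified in the Appendix.

The criterion of \cite{ZKK11} is the average of $B(c,\alpha(c))$ over $\mathcal A_c$. This set is infinite, so the average has to be read as a limit. Call a union of finitely many consecutive reference cells a \emph{window}. Fix any sequence of windows $W_1,W_2,\ldots$ whose sizes tend to infinity, and put
\begin{equation}
\bar B(\alpha)=\liminf_{k\to\infty}\frac{1}{|W_k|}\sum_{c\in W_k}B\big(c,\alpha(c)\big).
\label{eq:avg}
\end{equation}
The lower limit is the reading most favorable to a competitor. When the costs are periodic, (\ref{eq:avg}) is the average over one period.

\subsection{Construction and Optimality of the Labeling Function}

The side quantizers are pairwise disjoint. We may therefore identify a label with the \emph{set} of its $K$ entries, which has one point in each $\mathcal A_i$. Adding $1$ permutes the side quantizers:
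\begin{equation}
\mathcal A_i+1=\mathcal A_{(i+1)\bmod K}.
\label{eq:shift}
\end{equation}
Hence, for any integer $m$, the translate $t+m$ of a label is a label. It has centroid $\mu(t)+m$ and the same SSD as $t$.

List the labels of centroid $0$ as $t_0,t_1,\ldots$ in order of nondecreasing SSD, breaking ties arbitrarily. This is possible because only finitely many of them have SSD below a given bound. Since all centroids are integers, \emph{every label equals $t_j+m$ for exactly one pair $(j,m)$}. List the points of $V_r(0)$ in any order as $c_0,\ldots,c_{M-1}$, and define
\begin{equation}
\alpha^*(c_j+z)=t_j+z,\qquad 0\le j<M,\quad z\in\mathbb Z.
\label{eq:star}
\end{equation}
This map is injective and does not depend on $\kappa$. The maps obtained in this way are exactly the assignments of \cite{ZKK11}; Section~\ref{sec:compare} matches the two notations.

\begin{theorem}
\label{thm:main}
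Let $K\ge2$, $M\ge1$ and $1\le\kappa<K$, and take the quantizers (\ref{eq:side})--(\ref{eq:central}) with the cost (\ref{eq:cost}). There is a constant $C=C(K,M,\kappa)$ such that, for every index assignment $\alpha$ and every window $W$,
\begin{equation}
\sum_{c\in W}B\big(c,\alpha(c)\big)\ \ge\ \sum_{c\in W}B\big(c,\alpha^*(c)\big)-C.
\label{eq:window}
\end{equation}
Consequently $\alpha^*$ is optimal, for all such $\kappa$ at once:
\begin{equation}
\bar B(\alpha)\ \ge\ \bar B(\alpha^*)=\frac1M\sum_{j=0}^{M-1}\big(c_j^2+wJ(t_j)\big).
\label{eq:opt}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $h_j=wJ(t_j)$, $h=h_{M-1}$ and $R=\lceil\sqrt h\,\rceil$. For a point $c\in V_r(z)$ with label $\alpha(c)=t_j+m$, define the \emph{saving} $g(c)=(c-z)^2+h-B(c,\alpha(c))$. By (\ref{eq:split}),
\[
g(c)=(h-h_j)-\big[(c-m)^2-(c-z)^2\big].
\]
The bracket is nonnegative, because $z$ is the integer nearest to $c$. If $|m-z|>R$, the bracket is at least $(R+\frac12)^2-\frac14\ge h$. Thus $g(c)\le h-h_j$ always, and $g(c)$ can be positive only if $j<M$ and $|m-z|\le R$.

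Let $W$ consist of $n$ cells. The positive savings in $W$ then involve at most $n+2R$ values of $m$. Since $\alpha$ is injective, each pair $(j,m)$ occurs at most once. As $h-h_j\ge0$ for $j<M$, we obtain
\begin{equation}
\sum_{c\in W}g(c)\le(n+2R)\Delta,\qquad \Delta=\sum_{j=0}^{M-1}(h-h_j).
\label{eq:count}
\end{equation}
For $\alpha^*$ the bracket vanishes, and the same sum equals $n\Delta$. Subtracting gives (\ref{eq:window}) with $C=2R\Delta$. Finally, $\alpha^*$ costs $\sum_{j<M}(c_j^2+h_j)$ on every cell, so dividing (\ref{eq:window}) by $|W|=nM$ and letting $n\to\infty$ gives (\ref{eq:opt}).
\end{IEEEproof}

\subsection{Further Properties of the Assignment}

No change at finitely many points lowers the total cost of $\alpha^*$. Indeed, suppose that $\alpha=\alpha^*$ outside a window $W$ of $n$ cells. The labels $t_j+m$ with $j<M$ and $V_r(m)\not\subset W$ are then in use outside $W$. Only $n$ values of $m$ remain in (\ref{eq:count}), and so (\ref{eq:window}) holds on $W$ with $C=0$.

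The translation form also explains why descriptions are balanced. By (\ref{eq:shift}) and (\ref{eq:star}), the error at $c$ when the set $l$ is received equals the error at $c+1$ when $l+1$ (modulo $K$) is received. Each error therefore has period $K$ in $c$, and cyclic shifts of $l$ have the same mean squared error over a period. For $\kappa=1$ and $\kappa=K-1$, all received sets are cyclic shifts of one another, so these two cases are balanced for every $K$. In particular, the descriptions are fully balanced for $K=2$, as shown in \cite{ZKK11}, and for $K=3$, as suggested there.

\section{Evaluation of the Proof}

We now compare the proof with the original one. The comparison and the numbering refer to \cite{ZKK11}. We have not had access to the text of the journal version \cite{ZKK12}, and we know of no other proof of the theorem.

\subsection{Comparison of the Constructions}
\label{sec:compare}

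In \cite{ZKK11}, a label is described by its coordinate vector $X=(x_0,\ldots,x_{K-1})$. Its centroid is $0$ when $\sum_i x_i=0$, that is, when $X$ lies in the lattice $A_{K-1}$. Its SSD is then $K^2\|X+s\|^2$, where $s_i=(2i-K+1)/(2K)$. Choosing $M$ shortest vectors of $A_{K-1}+s$ is thus the same as choosing $t_0,\ldots,t_{M-1}$. The bijection $\beta$ of \cite[Eq.~(25)]{ZKK11} is our ordering of $V_r(0)$.

Adding $m$ to the point of $\mathcal A_i$ with coordinate $x_i$ gives the point of $\mathcal A_{(i+m)\bmod K}$ with coordinate $x_i+\lfloor(i+m)/K\rfloor$. This is the extension rule \cite[Eq.~(24)]{ZKK11}, which is therefore (\ref{eq:star}) written in coordinates.

The original proof needs to know that this rule preserves the SSD and shifts the centroid by $m$. That is the content of \cite[Proposition 3.2]{ZKK11}, which is proved by induction in an appendix. For sets, both facts are immediate. Equation (\ref{eq:shift}) thus replaces the lattice description, the change of coordinates and the induction.

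\subsection{Comparison of the Optimality Arguments}

The exchange argument of \cite{ZKK11} rests on two facts. The assignment $\alpha^*$ minimizes the first term of (\ref{eq:split}) at every point, and no unused label has a smaller SSD than a used one. These facts suffice when the comparison reduces to a finite one, as it does for a competitor that differs from $\alpha^*$ at finitely many points. They do not suffice for all competitors.

To see this, take $K=M=2$ and $\kappa=1$. Then $w=\frac12$, $J(t_0)=\frac12$ and $J(t_1)=\frac92$. The assignment
\[
\alpha\Big(\frac y2+\frac14\Big)=t_0+y,\qquad y\in\mathbb Z,
\]
is injective. Its average SSD is $\frac12$, whereas that of $\alpha^*$ is $\frac52$. So $\alpha^*$ does not minimize the SSD term by itself. Suppose now that the first term of (\ref{eq:split}) were capped at $1$. Both facts above would remain true. Yet $\alpha$ would have average cost at most $1+\frac14=\frac{20}{16}$, while $\alpha^*$ would have average cost $\frac1{16}+\frac54=\frac{21}{16}$.

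A proof for all injective assignments must therefore also use the fact that a distant centroid is expensive. The radius $R$ does this in our proof, and (\ref{eq:count}) takes the place of both the exchange argument and the limiting argument needed to complete it. The same example shows that $C$ cannot be dropped from (\ref{eq:window}). With the uncapped cost, $\alpha$ has total cost $\frac98$ on $V_r(0)$ and $\alpha^*$ has total cost $\frac{21}{8}$.

\section{Conclusion}

For the translated scalar lattices of Zhang, Klejsa and Kleijn, with squared error and an averaging decoder, the optimality of their index assignment comes down to two observations. A unit translation permutes the side quantizers, so every centroid offers the same list of labels. A label of small SSD can be used only once, and it yields a saving only near its centroid. Together these give the theorem for all $K\ge2$, $M\ge1$ and $1\le\kappa<K$, with no periodicity assumption on the competitor.

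\appendix[Proof of Proposition \ref{prop:split}]

\begin{IEEEproof}
This is the usual variance calculation for sampling without replacement. Put $u_i=\lambda_i-\mu(t)$. Then $\sum_iu_i=0$, and hence $\sum_{i\ne j}u_iu_j=-J(t)$. Choose $l$ uniformly at random and let $U=\frac1\kappa\sum_{i\in l}u_i$. We have $\mathbb E[U]=0$ and
\[
\mathbb E[U^2]=\frac1{\kappa^2}\Big(\frac\kappa K-\frac{\kappa(\kappa-1)}{K(K-1)}\Big)J(t)=wJ(t).
\]
Therefore $B(c,t)=\mathbb E[(c-\mu(t)-U)^2]=(c-\mu(t))^2+wJ(t)$.
\end{IEEEproof}

\end{document}
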